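# OPTIMAL COMMUNICATION FOR DECENTRALIZED PROXIMAL-PL PROBLEMS WITH PRIVATE REGULARIZERS AND INEXACT GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Composite objectives arise in networks when each node adds its own non-smooth penalty to a smooth loss. We study such problems under the proximal Polyak-Łojasiewicz condition with constant $\mu$, over time-varying graphs, with stochastic gradients of bias $\delta$. We give a method with expected error $\delta^2/(2\mu)+\varepsilon$ for every $\varepsilon>0$. No method can improve the first term. Up to additive terms with logarithmic dependence on the bias and the initialization, our method uses $O\big(\chi\kappa(\ln(\Delta/\varepsilon)+M/\sqrt{\mu\varepsilon})\big)$ communication rounds. Here $\kappa$ and $\chi$ are the condition numbers of the objective and the network, $\Delta$ bounds the initial gap, and $M$ measures how much the regularizers differ. We prove a matching lower bound for all randomized protocols, even with messages of unlimited size.

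## INTRODUCTION

Consider $n$ nodes that jointly solve

$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\quad r=\frac1n\sum_{i=1}^nr_i. \tag{1}$$

Node $i$ has inexact gradients of a smooth, possibly non-convex loss $f_i$, and the proximal operator of a convex regularizer $r_i$. On one machine, the proximal Polyak-Łojasiewicz (PL) condition gives linear convergence (Karimi et al., 2016). For smooth PL functions, the complexity $\kappa\ln(1/\varepsilon)$ is optimal (Yue et al., 2023). Gradient bias is analyzed by Ajalloeian & Stich (2020), and the optimal cost of noise is determined by Masiha et al. (2026).

Our starting point is the decentralized proximal gradient paper of Anonymous, which we call DPGM. Its Theorems 11 and 12 state a bound of $O(\chi\kappa\ln(\Delta/\varepsilon)\ln(\kappa^2\Delta/\varepsilon))$ rounds. In our normalization, the stochastic result requires $\varepsilon\ge4(\delta^2+\sigma^2)/\mu$, where $\sigma^2$ is the variance. DPGM poses the problem with different $r_i$, but its proofs use a single $r$.

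Other decentralized results under PL-type conditions concern smooth objectives (Kuruzov et al., 2022; Bai et al., 2024) or a common regularizer. In the latter setting, Chen et al. (2024) obtain a linear rate on a fixed graph with exact gradients.

Different non-smooth terms are better understood for convex problems. Alghunaim et al. (2019) show that they rule out linear convergence in the worst case. Kovalev et al. (2024) prove that span-based subgradient methods need $\Theta(\chi M/\sqrt{\mu\varepsilon})$ rounds for $M$-Lipschitz convex functions plus $\frac\mu2\|x\|^2$. We know of no matching bounds for (1) under the proximal PL condition. Our contributions are the following.

1. **A method for private regularizers.** It approaches the optimal error level $\delta^2/(2\mu)$, including the constant, and noise does not limit its accuracy. For a common regularizer it removes one logarithmic factor from the DPGM bound. See Sections 2 and 3.

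2. **A matching lower bound.** Every protocol needs $\Omega\big(\chi\kappa(\ln(\Delta/\varepsilon)+M/\sqrt{\mu\varepsilon})\big)$ rounds. The second term exceeds the bound of Kovalev et al. (2024) by a factor $\kappa$. It also shows that no algorithm achieves the rate stated in DPGM for general $r_i$. See Section 4.

## 1 Problem Statement

**Notation.** Bold letters denote $n\times d$ matrices, whose row $i$ is stored at node $i$. We use the normalized product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm. A vector is identified with the matrix all of whose rows equal it. The mean row of $\mathbf x$ is $\bar x$, and $P\mathbf x=\mathbf x-\bar x$. The letter $C$ and the symbols $O,\Omega,\Theta$ involve only absolute constants.

### 1.1 Non-Distributed Case

**Assumption 1** (Smoothness). *The gradient $\nabla f$ is $L$-Lipschitz, and $r$ is proper, closed and convex.*

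For $x\in\operatorname{dom}r$ put

$$\Pi_x(y)=\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+r(y)-r(x),\qquad D(x)=-2L\min_y\Pi_x(y).$$

**Assumption 2** (Proximal PL). *The value $F^*=\inf F$ is finite, and $D(x)\ge2\mu(F(x)-F^*)$ on $\operatorname{dom}r$.*

Increasing $L$ to $L'$ does not decrease $D$, as the test point $x+\frac L{L'}(y-x)$ shows. We therefore assume $\kappa:=L/\mu\ge4$.

### 1.2 Distributed Minimization Problem

In (1), every pair $(f_i,r_i)$ satisfies Assumption 1. Only the averaged problem has to satisfy Assumption 2. Let $\nabla\mathbf f(\mathbf x)$ have rows $\nabla f_i(x_i)$.

**Assumption 3** (Stochastic inexact gradient). *A call at $\mathbf x$ uses fresh randomness and returns $\mathbf g$ with*

$$\|\mathbb E\mathbf g-\nabla\mathbf f(\mathbf x)\|\le\delta,\qquad\mathbb E\|\mathbf g-\mathbb E\mathbf g\|^2\le\sigma^2.$$

**Assumption 4** (Network). *The matrix $W^t$ is supported on the diagonal and the edges present in round $t$. Its row and column sums equal one. Every product $W$ of $\tau$ consecutive matrices satisfies $\|PW\mathbf x\|\le(1-\lambda)\|P\mathbf x\|$, where $\lambda\in(0,1)$.*

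This is the network model of DPGM. Put $\chi=\tau/\lambda$.

> **Algorithm 1** $\mathrm{Cons}(\mathbf x,\theta)$.
> Multiply $\mathbf x$ successively by the next $\tau\lceil\lambda^{-1}\ln(1/\theta)\rceil$ mixing matrices.

Algorithm 1 preserves the mean, multiplies $\|P\mathbf x\|$ by at most $\theta$, and takes at most $\chi(1+\ln(1/\theta))$ rounds.

**Assumption 5** (Heterogeneity of regularizers). *For all $\mathbf x$,*

$$r(\bar x)\le\frac1n\sum_ir_i(x_i)+M\|P\mathbf x\|.$$

Any common regularizer, including the indicator of a convex set, satisfies this with $M=0$. More generally, let $r_i=r_0+h_i$, where $r_0$ is convex and $h_i$ is $M_i$-Lipschitz. Then the Jensen and Cauchy-Schwarz inequalities give $M^2=\frac1n\sum_iM_i^2$.

All nodes start at $x^0\in\operatorname{dom}r$. We are given $\Delta>0$ and $\zeta$ such that

$$F(x^0)-F^*\le\frac{\delta^2}{2\mu}+\Delta,\qquad\|P\nabla\mathbf f(x^0)\|\le\zeta. \tag{2}$$

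## 2 Proximal Gradient Method

No node can evaluate the proximal operator of $r$. An approximation that is accurate only in function value creates a cross term with the gradient bias. The following stronger notion avoids this. It is the $\eta$-subdifferential criterion studied by Salzo & Villa (2012).

**Definition 6.** *A point $x^+$ is an $\eta$-proximal point of $z$ if, for all $p$,*

$$r(x^+)+\frac L2\|x^+-z\|^2+\frac L2\|p-x^+\|^2\le r(p)+\frac L2\|p-z\|^2+\eta.$$

### 2.1 Deterministic Case

**Theorem 7.** *Let Assumption 1 hold and $x\in\operatorname{dom}r$. Let $x^+$ be an $\eta$-proximal point of $x-(\nabla f(x)+e)/L$. Then*

$$F(x^+)\le F(x)-\frac{D(x)-\|e\|^2}{2L}+\eta, \tag{3}$$

$$L\|x^+-x\|\le\sqrt{D(x)}+2\|e\|+\sqrt{2L\eta}. \tag{4}$$

*Proof.* Let $p$ minimize $\Pi_x$ and put $t=\|x^+-p\|$. Definition 6 gives

$$0\le\Pi_x(x^+)-\Pi_x(p)\le\eta+\|e\|t-\frac L2t^2\le\eta+\frac{\|e\|^2}{2L}.$$

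Smoothness gives $F(x^+)\le F(x)+\Pi_x(x^+)$, and (3) follows. The display also implies $Lt\le2\|e\|+\sqrt{2L\eta}$. Strong convexity of $\Pi_x$ and $\Pi_x(x)=0$ give $L^2\|p-x\|^2\le D(x)$. This proves (4). □

### 2.2 Stochastic Case

Taking expectations in (3) gives the recursion that we want to reproduce on a network.

**Corollary 8.** *Suppose also that Assumption 2 holds, and that $e$ is random with $\|\mathbb Ee\|\le\delta$ and variance at most $\sigma^2/b$. Then*

$$\mathbb EF(x^+)-F^*-\frac{\delta^2}{2\mu}\le\Big(1-\frac1\kappa\Big)\Big(F(x)-F^*-\frac{\delta^2}{2\mu}\Big)+\frac{\sigma^2}{2Lb}+\mathbb E\eta.$$

## 3 Analysis for Distributed Case

We compute $\eta$-proximal points by an accelerated dual method. Its error feedback comes from ADOM (Kovalev et al., 2021a), and its slack in the momentum weights follows an idea of Chambolle & Dossal (2015). Liu et al. (2023) also use dual solvers inside a non-convex proximal gradient loop.

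> **Algorithm 2** $\mathrm{DProx}(\mathbf z,K)$.
> Set $a_t=t/16$, $A_t=t(t+1)/32$ and $\mathbf w^0=\mathbf c^0=\mathbf m^0=0$. For $t=1,\dots,K$:
>
> 1. $\mathbf y^t=\big(A_{t-1}\mathbf w^{t-1}+2a_t(\mathbf m^{t-1}-\mathbf c^{t-1})\big)/(A_{t-1}+2a_t)$.
> 2. $u_i^t=\operatorname{prox}_{r_i/L}(z_i+y_i^t)$ at each node $i$.
> 3. $\mathbf w^t=\mathbf y^t-\mathbf u^t+\mathrm{Cons}(\mathbf u^t,1/2)$.
> 4. $\mathbf c^t=\mathbf c^{t-1}+a_t\mathbf u^t$ and $\mathbf m^t=\mathrm{Cons}(\mathbf m^{t-1}+a_t\mathbf u^t,1/2)$.
>
> Return $\mathbf x^+=\mathbf c^K/A_K$.

**Lemma 9.** *Let Assumptions 1, 4 and 5 hold, and put $R=M/L+\|P\mathbf z\|$. Algorithm 2 uses at most $4\chi K$ rounds. The mean $\bar x^+$ is an $\eta$-proximal point of $\bar z$ with $\eta=32LR^2/K^2$, and $\|P\mathbf x^+\|\le64R/K^2$.*

The proof is in Appendix A.

The outer loop uses gradient tracking (Di Lorenzo & Scutari, 2016; Nedić et al., 2017). Fix $0<\varepsilon\le\Delta$ and a speedup parameter $q\in[1,n]$. Put $N=\lceil4\kappa\ln(2\Delta/\varepsilon)\rceil$ and $H=q+12\delta^2/(\mu\varepsilon)$. For $0\le k\le N$ define

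$$\varepsilon_k=\varepsilon\Big(1-\frac1{4\kappa}\Big)^{k-N},\qquad\omega_k=\sqrt{\varepsilon/\varepsilon_k},\qquad\gamma_k=\sqrt{\mu\varepsilon_k/12},$$

$$K_k=\Big\lceil8+\frac{8M}{\gamma_k}\Big\rceil,\qquad b_k=1+\Big\lfloor\frac{\sigma^2}{q\omega_k\gamma_k^2}\Big\rfloor,\qquad\theta_k=\frac1{2000(1+H\omega_k)}.$$

> **Algorithm 3** Proximal gradient method with private regularizers.
> Set $\mathbf x^0=\hat{\mathbf x}^0=x^0$. For $k=0,\dots,N-1$:
>
> (S.1) Gradient: let $\mathbf g^k$ be the average of $b_k$ calls at $\mathbf x^k$.
>
> (S.2) Tracking: if $k=0$, set $\hat{\mathbf s}^0=\mathrm{Cons}\big(\mathbf g^0,(1+\zeta^2/(L\Delta))^{-1/2}\big)$. Otherwise set $\hat{\mathbf s}^k=\mathbf s^{k-1}+\mathbf g^k-\mathbf g^{k-1}$. Then $\mathbf s^k=\mathrm{Cons}(\hat{\mathbf s}^k,\theta_k)$.
>
> (S.3) Proximal step: $\hat{\mathbf x}^{k+1}=\mathrm{DProx}(\mathbf x^k-\mathbf s^k/L,K_k)$.
>
> (S.4) Consensus: $\mathbf x^{k+1}=\mathrm{Cons}(\hat{\mathbf x}^{k+1},\theta_{k+1})$.

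**Theorem 10.** *Let Assumptions 1–5 and (2) hold. If $q>1$, assume also that the noise is independent across nodes. Then Algorithm 3 satisfies*

$$\mathbb EF(\bar x^N)-F^*\le\frac{\delta^2}{2\mu}+\varepsilon,\qquad\mathbb E\|P\mathbf x^N\|^2\le\frac\varepsilon L.$$

*Each node makes $O\big(\kappa\ln\frac{2\Delta}\varepsilon+\frac{\kappa\sigma^2}{q\mu\varepsilon}\big)$ gradient calls and $O\big(\kappa\ln\frac{2\Delta}\varepsilon+\frac{\kappa M}{\sqrt{\mu\varepsilon}}\big)$ proximal calls. The number of rounds is*

$$O\left(\chi\kappa\Big[\ln\frac{2\Delta}\varepsilon+\frac M{\sqrt{\mu\varepsilon}}+\ln^2(2H)\Big]+\chi\ln\Big(1+\frac{\zeta^2}{L\Delta}\Big)\right). \tag{5}$$

The proof is in Appendix B.

**Remark 11.** For a target $\varepsilon'\ge4(\delta^2+\sigma^2)/\mu$, as in DPGM, take $\varepsilon=\varepsilon'/2$ and $q=1$. Then $H\le7$ and $b_k\le7$. With a common regularizer, (5) becomes $O(\chi\kappa\ln(2\Delta/\varepsilon))$ plus the one-time term involving $\zeta$. DPGM has no such term because its proof bounds local gradients by the global gap.

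**Remark 12.** For $q=n$, noise costs $O(L\sigma^2/(\mu^2\varepsilon))$ samples over the whole network. This is the order of the lower bound of Masiha et al. (2026, Theorem 4.3) for randomized methods on smooth PL functions with unbiased gradients of variance $\sigma^2$.

**Remark 13.** Suppose $\nabla f$ is $L$-Lipschitz but the $\nabla f_i$ are only $\varrho L$-Lipschitz, $\varrho\ge1$. Use $\theta_k/\varrho^2$ in place of $\theta_k$ in Algorithm 3. Theorem 10 then holds with $O(\chi N\ln\varrho)$ additional rounds (see Appendix B).

## 4 Lower Bound

A *protocol* starts at $x^0=0$. Its nodes share a random seed and know all parameters and the whole graph sequence. Before each round, and after the last one, a node makes at most $Q$ adaptive calls to its gradient oracle or to $\operatorname{prox}_{tr_i}$, at any points and with any $t>0$. In a round it sends arbitrary messages to its neighbors. The output is any measurable function of the final knowledge of all nodes.

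**Theorem 14.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $M,\delta\ge0$, $\Delta\ge256\varepsilon>0$, $\tau\in\mathbb N$, $\lambda\in(0,1)$, $n\ge1/\lambda$ and $Q<\infty$. There are a dimension and a network such that every protocol with*

$$T\le c\,\chi\kappa\Big(\ln\frac\Delta\varepsilon+\frac M{\sqrt{\mu\varepsilon}}\Big)$$

*rounds has expected error at least $\delta^2/(2\mu)+2\varepsilon$ on some problem satisfying Assumptions 1–5 and (2), with $\sigma=0$ and $\zeta^2=L\Delta$. With any number of rounds, the worst-case expected error is at least $\delta^2/(2\mu)$.*

The proof is in Appendix C. Its main construction has about $\kappa$ non-convex links, each followed by a convex block of length about $M/\sqrt{\mu\varepsilon}$. All blocks share one Lipschitz budget $M$. The difficulty is to keep the PL inequality valid on the whole space.

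**Corollary 15.** *In the setting of Theorem 14, the optimal dimension-free number of rounds needed for expected error $\delta^2/(2\mu)+\varepsilon$ is*

$$\Theta\left(\chi\kappa\Big(\ln\frac\Delta\varepsilon+\frac M{\sqrt{\mu\varepsilon}}\Big)\right)$$

*whenever $\ln^2\big(2+\frac{\delta^2}{\mu\varepsilon}\big)\le\ln\frac\Delta\varepsilon+\frac M{\sqrt{\mu\varepsilon}}$.*

This follows from Theorem 14 and Theorem 10 with $q=1$. The condition holds for $\varepsilon\ge\delta^2/\mu$, hence for unbiased gradients and for the accuracies allowed in DPGM. For fixed $M>0$ it also holds for all sufficiently small $\varepsilon$.

## 5 Conclusion

Under the proximal PL condition, gradient bias limits the attainable error to exactly $\delta^2/(2\mu)$. Differences between the regularizers cost $\chi\kappa M/\sqrt{\mu\varepsilon}$ rounds, and neither local work nor long messages remove this cost.

The results have some limits. The method needs the problem parameters, and the lower bound needs high dimension. We do not know the optimal form of the additive term $\ln^2(2H)$. Assumption 5 does not cover different hard constraints at different nodes in general.

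## REFERENCES

A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

S. Alghunaim, E. Ryu, K. Yuan, A. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. arXiv:1909.06479, 2019.

Anonymous. Decentralized proximal gradient method for non-convex composite problems with inexact gradient. Manuscript under review.

Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Bai, Y. Liu, L. Luo. On the complexity of finite-sum smooth optimization under the Polyak-Łojasiewicz condition. arXiv:2402.02569, 2024.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

A. Chambolle, C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.*, 2015.

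X. Chen, T. Cao, G. Scutari. Enhancing convergence of decentralized gradient tracking under the KL property. arXiv:2412.09556, 2024.

P. Di Lorenzo, G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

X. Huang, K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533, 2022.

H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, A. Gasnikov. ADOM: Accelerated decentralized optimization method for time-varying networks. arXiv:2102.09234, 2021a.

D. Kovalev, E. Gasanov, P. Richtárik, A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021b.

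D. Kovalev, E. Borodich, A. Gasnikov, D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.

I. Kuruzov, M. Alkousa, F. Stonyakin, A. Gasnikov. Gradient-type methods for decentralized optimization problems with Polyak-Łojasiewicz condition over time-varying networks. arXiv:2210.03810, 2022.

W. Liu, Q. Lin, Y. Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: Lower complexity bound and near-optimal methods. arXiv:2307.07605, 2023.

S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

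S. Salzo, S. Villa. Inexact and accelerated proximal point algorithms. *J. Convex Anal.*, 2012.

B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

## A Proof of Lemma 9

There are $2K$ consensus calls, each of at most $2\chi$ rounds.

**Dual problem.** Put $\Phi(\mathbf x)=\frac1{nL}\sum_ir_i(x_i)+\frac12\|\mathbf x-\mathbf z\|^2$. Assumption 5 and expansion of the square give

$$\Phi(\bar x)\le\Phi(\mathbf x)+R\|P\mathbf x\|. \tag{6}$$

So the minimizer $p^*$ of $\Phi$ over matrices with equal rows minimizes $\Phi+R\|P\cdot\|$ over all matrices. Hence there is $\mathbf y^*\in\partial\Phi(p^*)$ with zero mean and $\|\mathbf y^*\|\le R$.

On zero-mean matrices define $\phi=\Phi^*-\Phi^*(\mathbf y^*)$, where $\Phi^*$ is the convex conjugate. The function $\phi$ is convex and 1-smooth, and $\phi(\mathbf y)\ge\langle p^*,\mathbf y-\mathbf y^*\rangle=0$.

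The matrices $\mathbf y^t$, $\mathbf w^t$ and $\mathbf v^t:=\mathbf m^t-\mathbf c^t$ have zero mean. Also $\mathbf u^t=\nabla\Phi^*(\mathbf y^t)$, so $\mathbf d^t:=P\mathbf u^t=\nabla\phi(\mathbf y^t)$. Write

$$\mathbf G=P\mathbf c^K=\sum_ta_t\mathbf d^t,\qquad Z=\sum_ta_t^2\|\mathbf d^t\|^2,\qquad S=\sum_ta_t\langle\mathbf d^t,\mathbf y^t\rangle.$$

**Consensus errors.** Since $\|\mathbf y^t-\mathbf w^t-\mathbf d^t\|\le\frac12\|\mathbf d^t\|$, smoothness gives

$$\phi(\mathbf w^t)\le\phi(\mathbf y^t)-\tfrac38\|\mathbf d^t\|^2. \tag{7}$$

Next, $\|P\mathbf m^{t-1}\|\le\sum_{s<t}2^{s-t}a_s\|\mathbf d^s\|$. Applying Cauchy-Schwarz for each value of $t-s$ gives $\sum_ta_t\langle\mathbf d^t,P\mathbf m^{t-1}\rangle\le Z$. Expanding $\|\mathbf G\|^2$ gives $\sum_ta_t\langle\mathbf d^t,P\mathbf c^{t-1}\rangle=\frac12(\|\mathbf G\|^2-Z)$. Therefore

$$2\sum_ta_t\langle\mathbf d^t,\mathbf v^{t-1}\rangle\le3Z-\|\mathbf G\|^2. \tag{8}$$

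**Acceleration.** We have $2a_t(\mathbf y^t-\mathbf v^{t-1})=A_{t-1}(\mathbf w^{t-1}-\mathbf y^t)$. By convexity,

$$2a_t\langle\mathbf d^t,\mathbf y^t-\mathbf y^*\rangle\le2a_t\langle\mathbf d^t,\mathbf v^{t-1}-\mathbf y^*\rangle+A_{t-1}\big(\phi(\mathbf w^{t-1})-\phi(\mathbf y^t)\big).$$

Subtract the inequality $a_t\langle\mathbf d^t,\mathbf y^t-\mathbf y^*\rangle\ge a_t\phi(\mathbf y^t)$, and use $A_t=A_{t-1}+a_t$ and (7):

$$0\le a_t\langle\mathbf d^t,\mathbf y^t-\mathbf y^*\rangle\le2a_t\langle\mathbf d^t,\mathbf v^{t-1}-\mathbf y^*\rangle+A_{t-1}\phi(\mathbf w^{t-1})-A_t\phi(\mathbf w^t)-\tfrac38A_t\|\mathbf d^t\|^2.$$

Sum over $t$, using (8) and $A_t\ge8a_t^2$:

$$0\le S-\langle\mathbf G,\mathbf y^*\rangle\le-\|\mathbf G\|^2-2\langle\mathbf G,\mathbf y^*\rangle.$$

Thus $\|\mathbf G\|\le2R$ and $S\le R\|\mathbf G\|-\|\mathbf G\|^2$. Since $P\mathbf x^+=\mathbf G/A_K$ and $A_K\ge K^2/32$, the bound on $\|P\mathbf x^+\|$ follows.

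**Primal estimate.** We have $\mathbf y^t\in\partial\Phi(\mathbf u^t)$. For any vector $p$, strong convexity gives

$$\Phi(\mathbf u^t)+\tfrac12\|p-\mathbf u^t\|^2\le\Phi(p)+\langle\mathbf d^t,\mathbf y^t\rangle.$$

Average with weights $a_t/A_K$, and apply Jensen's inequality and (6):

$$\Phi(\bar x^+)+\tfrac12\|p-\bar x^+\|^2\le\Phi(p)+\frac{S+R\|\mathbf G\|}{A_K}\le\Phi(p)+\frac{R^2}{A_K}.$$

On vectors, $L\Phi(p)$ differs from $r(p)+\frac L2\|p-\bar z\|^2$ by a constant. This is Definition 6. □

## B Proof of Theorem 10

Divide the objective by $L$, so that $L=1$ and $\mu\le1/4$. Write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. For the analysis only, define $\mathbf g^N$ and $\hat{\mathbf s}^N$ by (S.1) and (S.2). Put

$$E_k=\mathbb EF(\bar x^k)-F^*-\frac{\delta^2}{2\mu},\qquad D_k=\mathbb ED(\bar x^k),\qquad\nu_k^2=\delta^2+\frac{\sigma^2}{b_k},$$

$$U_k=\|P\hat{\mathbf x}^k\|_{\mathbb E}^2+\|P\hat{\mathbf s}^k\|_{\mathbb E}^2,\qquad u_k=\theta_k\sqrt{U_k}.$$

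Inequality (3) with $e=0$ and $\eta=0$ gives $D\le2(F-F^*)$. The estimates below therefore show inductively that these quantities are finite.

The sequences $\theta_k$ and $\nu_k$ are non-increasing. Since $\omega_k\le1$, the parameter choice gives $\nu_k^2\le H\omega_k\gamma_k^2$, and

$$\theta_k(\gamma_k^2+\nu_k^2)\le\frac{\gamma_k^2}{2000},\qquad\frac{\sigma^2}{qb_k}\le\gamma_k^2. \tag{9}$$

**Proximal error.** Consensus gives $\|P\mathbf x^k\|_{\mathbb E}^2+\|P\mathbf s^k\|_{\mathbb E}^2\le u_k^2$. So $\mathbf z^k=\mathbf x^k-\mathbf s^k$ satisfies $\|P\mathbf z^k\|_{\mathbb E}\le\sqrt2u_k$. In Lemma 9 we have $K_k\ge8$ and $R/K_k\le(\gamma_k+\|P\mathbf z^k\|)/8$. Hence $\bar x^{k+1}$ is an $\eta_k$-proximal point of $\bar z^k$, with

$$\mathbb E\eta_k\le\gamma_k^2+2u_k^2,\qquad\|P\hat{\mathbf x}^{k+1}\|_{\mathbb E}\le\gamma_k+\sqrt2u_k. \tag{10}$$

**Descent.** Tracking preserves $\bar s^k=\bar g^k$, so Theorem 7 applies with $e_k=\bar g^k-\nabla f(\bar x^k)$. Given the past, $e_k$ has mean of norm at most $\delta+\|P\mathbf x^k\|$ and variance at most $\sigma^2/(qb_k)$. Young's inequality and (9) give

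$$\mathbb E\|e_k\|^2\le(1+\theta_k)\delta^2+(1+\theta_k^{-1})u_k^2+\gamma_k^2\le\delta^2+2\gamma_k^2+2\theta_kU_k.$$

By (3) and (10),

$$E_{k+1}\le E_k-\tfrac12(D_k-\delta^2)+2\gamma_k^2+2\theta_kU_k. \tag{11}$$

**Disagreement.** We also have $\|e_k\|_{\mathbb E}\le\nu_k+u_k$. Bound the change of the mean by (4) and (10), and add the disagreements of $\mathbf x^k$ and $\mathbf x^{k+1}$:

$$\|\mathbf x^{k+1}-\mathbf x^k\|_{\mathbb E}\le\sqrt{D_k}+2\nu_k+(1+\sqrt2)\gamma_k+(5+\sqrt2)u_k.$$

Smoothness gives $\|P\hat{\mathbf s}^{k+1}\|_{\mathbb E}\le u_k+2\nu_k+\|\mathbf x^{k+1}-\mathbf x^k\|_{\mathbb E}$. With (10), this yields $\sqrt{U_{k+1}}\le\sqrt{D_k}+4\nu_k+4\gamma_k+9u_k$. By Cauchy-Schwarz,

$$U_{k+1}\le120\big(D_k+\nu_k^2+\gamma_k^2+\theta_k^2U_k\big). \tag{12}$$

**Contraction.** Let $V_k=E_k+4\theta_kU_k$ and $\alpha_k=\frac12-480\theta_k\in[\frac14,\frac12]$. By (9), $480\theta_k(\delta^2+\nu_k^2+\gamma_k^2)\le\gamma_k^2$. Also $480\theta_k^2\le1$. Thus (11) and (12) give

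$$V_{k+1}\le E_k-\alpha_k(D_k-\delta^2)+3\theta_kU_k+3\gamma_k^2\le(1-2\alpha_k\mu)V_k+3\gamma_k^2.$$

The last step uses $D_k-\delta^2\ge2\mu E_k$ and $1-2\alpha_k\mu\ge3/4$. If $V_k\le\varepsilon_k$, it follows that

$$V_{k+1}\le(1-\mu/2)\varepsilon_k+\mu\varepsilon_k/4=\varepsilon_{k+1}.$$

The initialization gives $U_0\le2\Delta+2\nu_0^2$. Since $\varepsilon_0\ge2\Delta$, we get $V_0\le\Delta+(\Delta+\gamma_0^2)/250\le\varepsilon_0$. Therefore $V_N\le\varepsilon$. This implies $E_N\le\varepsilon$ and

$$\mathbb E\|P\mathbf x^N\|^2\le\theta_N^2U_N\le\frac{\theta_N}4\Big(\varepsilon+\frac{\delta^2}{2\mu}\Big)\le\varepsilon.$$

**Cost.** We have $\omega_{N-j}\le e^{-j/(8\kappa)}$, so $\sum_k\omega_k=O(\kappa)$. Also $1/\gamma_k=\omega_k\sqrt{12/(\mu\varepsilon)}$. Hence

$$\sum_kK_k=O\Big(N+\frac{\kappa M}{\sqrt{\mu\varepsilon}}\Big),\qquad\sum_kb_k=O\Big(N+\frac{\kappa\sigma^2}{q\mu\varepsilon}\Big).$$

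In $\sum_j\ln(1+H\omega_{N-j})$, each term with $j\le8\kappa\ln H$ is at most $\ln(2H)$. The other terms sum to $O(\kappa)$. So $\sum_k\ln(1/\theta_k)=O(N+\kappa\ln^2(2H))$. Adding the initial consensus gives (5). □

For Remark 13, divide the definition of $U_k$ by $\varrho^2$. Then $\|P\mathbf x^k\|_{\mathbb E}^2+\|P\mathbf s^k\|_{\mathbb E}^2\le u_k^2/\varrho^2$, so (10) and the two moment bounds on $e_k$ still hold. The bound on $\|P\hat{\mathbf s}^{k+1}\|_{\mathbb E}$ grows by at most a factor $\varrho$, which the new normalization cancels in (12).

## C Proof of Theorem 14

We use several known devices: smooth gated chains (Carmon et al., 2020), geometric scaling (Yue et al., 2023), splitting a chain by parity (Arjevani & Shamir, 2015), decreasing offsets in a maximum (Nemirovski, 1994), and random rotations (Woodworth & Srebro, 2016). The network follows Kovalev et al. (2021b) and Huang & Yuan (2022). The main new step is Lemma 16 for Chain II.

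In this appendix, subscripts of a vector denote coordinates.

### C.1 Two Chains

Fix a smooth non-decreasing function $\Gamma$ that equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$. Fix a smooth even function $\varphi$, non-increasing on $[0,\infty)$, that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Put

$$\psi(v,u)=\Gamma(v)\int_{-\infty}^u\varphi(t)\,dt-\int_u^\infty\Gamma(-t)\,dt.$$

This function has the following properties.

- **(P1)** Its first and second derivatives are bounded, and both first derivatives are non-negative. Also $-|u|\le\psi(v,u)\le\psi(1,u)\le\psi(1,2)\le4$ and $\psi(1,1)\ge2$.
- **(P2)** It vanishes on $[-\frac14,\frac14]^2$ and is non-positive for $v\le\frac14$.
- **(P3)** For $v\ge\frac12$ it equals $\psi(1,u)$, and $\partial_v\psi=0$. The derivative $\partial_u\psi(1,u)=\varphi(u)+\Gamma(-u)$ is at least 1 for $u\le1$, equals 1 on $[0,1]$, and is non-increasing for $u\ge0$.
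- **(P4)** $v\partial_v\psi+u\partial_u\psi\le\psi+C$.

Properties (P1)–(P3) are immediate. For (P4), the first summand of $\psi$ is non-negative and contributes a bounded amount to the left side. The second summand, including its minus sign, is concave and vanishes at 0.

Let $m\ge4$ be even. Both chains have the form

$$F_0(x)=\frac\beta2\|x\|^2-\Psi(x)+h^0(x)+h^1(x),\qquad x\in\mathbb R^d,\quad d>J.$$

They consist of links $1,\dots,J$. Link $\ell$ involves only coordinates $\ell-1$ and $\ell$, and link 1 involves only coordinate 1. The summands of $\Psi$ are called *smooth links*. Write $h=h^0+h^1$ and $\partial F_0(x)=\beta x-\nabla\Psi(x)+\partial h(x)$.

**Chain I.** Given an integer $\ell_0\ge1$, let $J=\ell_0+m+1$, $\beta=1$ and $h^0=h^1=0$. Put $c_j=(1-1/m)^{(j-1)/2}$, $t_j=x_j/c_j$ and $t_0=1$. Define

$$\Psi=\sum_{j=1}^Jc_j^2\psi(t_{j-1},t_j),\qquad c_*=c_J/4,\qquad G=m\,4^{-1-\ell_0/m}.$$

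**Chain II.** Given an integer $K\ge1$, let $J=m(K+2)$ and $\beta=\xi^2/m$. Here $\xi\le\frac14$ is a positive absolute constant chosen below. Split the first $J$ coordinates into $m$ consecutive blocks $(x_{j,0},\dots,x_{j,K+1})$. Put $u_j=x_{j,0}$, $v_j=x_{j,K+1}$ and $v_0=1$.

Let $e_0=e_{K+1}=1$ and $e_1=\dots=e_K=K^{-1/2}$. Let $e^{(j)}$ have these entries in block $j$ and zeros elsewhere, so that $\|e^{(j)}\|^2=3$.

The link at position $(j,0)$ is $\psi(v_{j-1},u_j)$, and $\Psi$ is the sum of these $m$ links. The link at position $(j,i)$ with $i\ge1$ is the linear form

$$K^{-1/2}\big(x_{j,i}/e_i-x_{j,i-1}/e_{i-1}\big).$$

Let $Bx$ list all these forms. Let $B^a_kx$ list those whose link index is at most $k$ and has parity $a\in\{0,1\}$. Forms of equal parity have disjoint supports, so $\|B_k^a\|\le\sqrt2$. Define

$$h^a(x)=\max_{0\le k\le J}\Big\{2K\|B_k^ax\|+\beta\Big(1-\frac kJ\Big)\|x\|\Big\}. \tag{13}$$

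These functions are convex, positively homogeneous and $4K$-Lipschitz. Set $\ell_0=J/2-1$, $c_*=1/4$ and $G=m/2$.

**Lemma 16.** *Both chains have the following properties.*

1. *$F_0(0)\le0$ and $F_0^*\ge-4m$.*
2. *If $|x_\ell|\le c_*$ for all $\ell_0<\ell\le J$, then $F_0(x)-F_0^*\ge G$.*
3. *$F_0(x)-F_0^*\le Cm\|s\|^2$ for all $x$ and all $s\in\partial F_0(x)$.*

*Proof.* Part 1 follows from (P1), (P2) and, for Chain I, $\sum_jc_j^2\le m$.

**Chain I.** By (P1) and (P3), $\phi(t)=t^2/2-\psi(1,t)$ has its global minimum at 1, with $-4\le\phi(1)\le-1$. It is 1-strongly convex on $[0,\infty)$. The quantities

$$E_i=c_i^2\big(t_i^2/2-\psi(t_{i-1},t_i)-\phi(1)\big)$$

are non-negative, and all vanish when every $t_i=1$. Thus $F_0-F_0^*=\sum_{i\le J}E_i+\frac12\sum_{i>J}x_i^2$.

In part 2, (P2) gives $E_i\ge c_J^2\ge4^{-1-\ell_0/m}$ for each of the last $m$ indices.

For part 3, let $j$ be the first index with $t_j<\frac12$, or $J+1$ if there is none. There are three groups of coordinates.

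- For $i<j$, we have $s_i=c_i\phi'(t_i)$, so $E_i\le s_i^2/2$.
- For $j\le i\le J$, (P1) gives $|x_i-s_i|\le Cc_i$, so $E_i\le C(s_i^2+c_i^2)$.
- For $i>J$, we have $s_i=x_i$.

If $j\le J$, then (P1) and (P3) give $s_j\le c_j(t_j-1)\le-c_j/2$. Hence $\sum_{i\ge j}c_i^2\le mc_j^2\le4ms_j^2$. Summing proves part 3.

**Chain II.** In part 2, the last $m/2$ smooth links are non-positive, so $F_0(x)\ge-\frac m2\psi(1,2)$. Since $Be^{(j)}=0$, the value at $2\sum_je^{(j)}$ is at most $13\xi^2-m\psi(1,2)$. The gap is therefore at least $m-1\ge G$.

For part 3, write $s=\beta x-\nabla\Psi+w$ with $w\in\partial h(x)$. Until $\xi$ is fixed, $C$ does not depend on it. Homogeneity gives $\langle w,x\rangle=h(x)$. By (P4) and part 1,

$$F_0(x)-F_0^*+\frac\beta2\|x\|^2\le\langle s,x\rangle+Cm. \tag{14}$$

If $\|s\|>\xi$, this gives $F_0(x)-F_0^*\le\|s\|^2/(2\beta)+Cm\le Cm\xi^{-2}\|s\|^2$.

Now let $\|s\|\le\xi$. Then (14) gives $\beta\|x\|\le2\|s\|+C\sqrt{\beta m}\le C\xi$. By the subdifferential formula for a maximum, $w=w'+w''$ with $w'\in\operatorname{range}B^\top$ and $\|w''\|\le2\beta$. Consequently

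$$\|\nabla\Psi-w'\|=\|\beta x+w''-s\|\le C\xi.$$

The vector $\nabla\Psi$ is non-negative and supported on the ends of the blocks, while $w'\perp e^{(j)}$. Therefore

$$\|\nabla\Psi\|^2\le\sum_j\langle\nabla\Psi,e^{(j)}\rangle^2=\sum_j\langle\nabla\Psi-w',e^{(j)}\rangle^2\le3\|\nabla\Psi-w'\|^2.$$

So $\|\nabla\Psi\|$ and $\|w'\|$ are both at most $C\xi$. Fix $\xi$ so small that these estimates give $\|\nabla\Psi\|<1$, $\|w'\|\le\frac12$ and $\beta\|x\|\le\frac1{16}$.

Let $y$ agree with $x-\sum_ju_je^{(j)}$ on the first $J$ coordinates and vanish elsewhere. Telescoping inside block $j$ gives $|x_{j,i}/e_i-u_j|^2\le K(K+1)\|(Bx)_{\text{block }j}\|^2$. Since $\sum_{i\ge1}e_i^2=2$, we obtain $\|y\|\le2K\|Bx\|\le h(x)$. As $By=Bx$,

$$\tfrac12\|y\|\ge\langle w',y\rangle=\langle w',x\rangle\ge h(x)-2\beta\|x\|\ge\|y\|-\tfrac18.$$

Thus $|v_j-u_j|\le\|y\|\le\frac14$ for every $j$.

If $v_{j-1}\ge\frac12$, then (P3) and $\|\nabla\Psi\|<1$ force $u_j>1$, and hence $v_j>\frac34$. By induction from $v_0=1$, the point $x$ lies in the open convex set

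$$\mathcal C=\{x:u_j>\tfrac12,\ v_j>\tfrac12\text{ for all }j\}.$$

A global minimizer exists by coercivity. It admits $s=0$, so it also lies in $\mathcal C$. By (P3), $F_0$ is $\beta$-strongly convex on $\mathcal C$. Therefore $F_0(x)-F_0^*\le\|s\|^2/(2\beta)$. □

### C.2 Local Functions

**Cutoff.** Let $\Psi^a$ be the sum of the smooth links of parity $a$. Its Hessian is tridiagonal with bounded entries, so it has norm at most $C$. Replace $\Psi^a$ by $\tilde\Psi^a=\varphi(\|x\|/R_0)\Psi^a$, and call the resulting objective $\tilde F$.

By (P1) and the product rule, there is $C_1$, independent of $d$ and of $R_0\ge1$, such that

$$|\tilde\Psi^a(x)|\le|\Psi^a(x)|\le C_1(1+\|x\|),\qquad\|\nabla\tilde\Psi^a\|\le C_1,\qquad\|\nabla^2\tilde\Psi^a\|\le C+C_1/R_0.$$

In particular, $\langle s,x\rangle\ge\beta\|x\|^2+h(x)-2C_1\|x\|$ for $s\in\partial\tilde F(x)$. Choose $R_0\ge C_1$, independent of $d$, so large that for $\|x\|\ge R_0$ both $F_0(x)$ and $\tilde F(x)$ are positive and

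$$\tilde F(x)-F_0^*\le\langle s,x\rangle-\frac\beta4\|x\|^2\le\frac{\|s\|^2}\beta.$$

Inside the ball of radius $R_0$ the objective is unchanged. So $\tilde F^*=F_0^*$, and Lemma 16 holds for $\tilde F$. Every point outside this ball has gap at least $F_0(0)-F_0^*\ge G$.

**Splitting.** Choose disjoint sets $S_0,S_1$ of $\lceil n/4\rceil$ nodes each, which is possible since $n\ge2$. Put $\rho=n/\lceil n/4\rceil\le4$. A node of $S_a$ *owns* the links of parity $a$ and receives

$$f_i=\frac\beta2\|x\|^2-\rho\tilde\Psi^a,\qquad r_i=\rho h^a.$$

The other nodes receive $f_i=\frac\beta2\|x\|^2$ and $r_i=0$. The average objective is $\tilde F$. Each $f_i$ is $L_0$-smooth for an absolute constant $L_0\ge1$, and $\|\nabla f_i(0)\|\le4$.

**Proximal PL.** We use the standard passage from a subgradient inequality to Assumption 2 (cf. Karimi et al., 2016). Define $\Pi_x$ and $D$ with $L_0$, and let $p$ minimize $\Pi_x$. Recall that $L_0^2\|p-x\|^2\le D(x)$. The vector

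$$s=\nabla f(p)-\nabla f(x)-L_0(p-x)$$

belongs to $\partial\tilde F(p)$ and satisfies $\|s\|^2\le4D(x)$. Smoothness gives

$$\tilde F(x)-\tilde F(p)\le-\Pi_x(p)+L_0\|p-x\|^2\le\frac{3D(x)}{2L_0}.$$

Applying part 3 of Lemma 16 at $p$, we obtain an absolute constant $C_0\ge1$ with

$$\tilde F(x)-\tilde F^*\le C_0m\,\frac{D(x)}{2L_0}. \tag{15}$$

### C.3 Network

Only rounds $\tau,2\tau,\dots$ are *active*. The other rounds have no edges and use $W=I$.

Let $k=\lceil\lambda n\rceil\le2\lambda n$. From the $n'=n-2\lceil n/4\rceil$ nodes outside $S_0\cup S_1$, form $j_0=\lfloor n'/k\rfloor$ disjoint hub sets of size $k$. Then

$$j_0+1\ge\frac{n'+1}k\ge\frac n{4k}\ge\frac1{8\lambda}.$$

The active rounds use the hub sets cyclically. Every current hub is joined to all nodes, and there are no other edges. If $j_0=0$, use the complete graph. The non-zero eigenvalues of the Laplacian $\mathcal L$ belong to $\{k,n\}$. So the matrices $W=I-\mathcal L/n$ satisfy Assumption 4.

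Assign each node a deterministic *level*, initially 1 in $S_1$ and 0 elsewhere. In an active round, a node takes the maximum $\ell$ of its own level and its neighbors' levels. It then adds one if it owns the parity of $\ell+1$. Thus a node of level $\ell$ never owns link $\ell+1$.

**Lemma 17.** *After $T$ rounds all levels are at most $1+8T/\chi$.*

*Proof.* Let $\Lambda_t$ be the largest level after $t$ active rounds, with $\Lambda_t=0$ for $t<0$.

We claim that a hub enters active round $t$ with level at most $\Lambda_{t-j_0-1}$. Its level obeyed this bound after its previous turn, in round $t-j_0$, or initially if it had no previous turn. Since then it has heard only from earlier hubs. The claim follows by induction.

Nodes of $S_0\cup S_1$ hear only from hubs, so $\Lambda_t\le\max\{\Lambda_{t-1},\Lambda_{t-j_0-1}+1\}$. This inequality also holds when $j_0=0$. Hence $\Lambda_t\le1+t/(j_0+1)$, and $t\le T/\tau$. □

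### C.4 Arbitrary Protocols

Replace the coordinates $x_\ell$ by $\langle U_\ell,x\rangle$, where $U_1,\dots,U_J$ is a uniformly random orthonormal frame in $\mathbb R^d$.

**Lemma 18.** *Let $1+8T/\chi\le\ell_0$ and let gradients be exact. For all sufficiently large $d$, the output $x$ of any $T$-round protocol satisfies $\tilde F(x)-\tilde F^*\ge G$ with probability at least $1/2$.*

*Proof.* Consider a *truncated run*. In it, a node of level $\ell$ is answered using functions in which smooth links of index above $\ell$ are deleted and the maximum (13) is restricted to $k\le\ell$. By induction, the knowledge of this node depends only on the seed and $U_1,\dots,U_\ell$. By Lemma 17, we may treat the output as one more query, of level $\ell_0$.

Fix $\iota>0$ with $2R_0\iota<c_*$ and, for Chain II, $2\sqrt2K\iota\le\beta/J$. For a query $x$ of level $\ell$, let $x^\perp$ be its component orthogonal to $U_1,\dots,U_\ell$. Call the query *good* if

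$$\sum_{i=\ell+1}^J\langle U_i,x\rangle^2\le\iota^2\|x^\perp\|^2.$$

Given the seed and $U_1,\dots,U_\ell$, each summand has mean $\|x^\perp\|^2/(d-\ell)$. By Markov's inequality, a query fails to be good with probability at most $J/(\iota^2(d-J))$. There are at most $nQ(T+1)+1$ queries. For large $d$, all are good with probability at least $1/2$.

We show that good queries receive the true answers. Every link above $\ell$ that the node owns has index at least $\ell+2$, so both of its coordinates have index above $\ell$.

*Gradient calls.* If $\|x\|\le2R_0$, these coordinates are smaller than $c_*$ in absolute value. By (P2), the deleted smooth links vanish near $x$. If $\|x\|>2R_0$, the cutoff vanishes near $x$.

*Proximal calls.* Only Chain II needs an argument. Let $p$ be the truncated answer. If $p\ne0$, optimality gives $x-p\in\operatorname{span}(U_1,\dots,U_\ell)+\mathbb R_+p$. So $p^\perp$ is a multiple of $x^\perp$, which is also true when $p=0$. Hence $\sum_{i=\ell+1}^J\langle U_i,p\rangle^2\le\iota^2\|p\|^2$. For $k>\ell$ this implies

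$$2K\|B_k^ap\|\le2K\|B_\ell^ap\|+\frac\beta J\|p\|.$$

Thus the maximum (13) at $p$ is attained at some $k\le\ell$. The true regularizer dominates the truncated one everywhere and equals it at $p$. So $p$ is also the true proximal point.

When all queries are good, the two runs therefore coincide. The output either has norm at least $R_0$ or satisfies the hypothesis of part 2 of Lemma 16. In both cases its gap is at least $G$. □

### C.5 Choice of Parameters

Set $\kappa_0=4C_0$, and let $m$ be the largest even integer not exceeding $\kappa/C_0$. Then $m\ge4$ and $m\ge\kappa/(2C_0)$.

For $0<\alpha\le\Delta/(4m)$, replace every local function $g$ by $\alpha g(x/b)$, where $b^2=\alpha L_0/L$. The new $f_i$ are $L$-smooth, and (15) gives Assumption 2. The initial gap is at most $4m\alpha\le\Delta$. Also $\|\nabla f_i(0)\|^2\le16\alpha L\le L\Delta$. We choose $\alpha$ as follows.

- **Chain I.** Take $\alpha=\Delta/(4m)$ and $\ell_0=m\lfloor\log_4(\Delta/(64\varepsilon))\rfloor$. The regularizers vanish, $\alpha G\ge4\varepsilon$, and $\ell_0-1=\Omega(\kappa\ln(\Delta/\varepsilon))$.
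- **Chain II.** Take $\alpha=8\varepsilon/m$ and $K=\lfloor M/(16\sqrt{\alpha L})\rfloor$, and note that $\alpha L\le16C_0\mu\varepsilon$. If $K\ge1$, the regularizers have Lipschitz constant at most $16K\sqrt{\alpha L}\le M$. Moreover $\alpha G=4\varepsilon$ and $\ell_0-1\ge mK/2=\Omega(\kappa M/\sqrt{\mu\varepsilon})$.

If $K=0$, then $M/\sqrt{\mu\varepsilon}=O(1)$ and we use Chain I. Otherwise we use the chain with the larger $\ell_0$. For a sufficiently small absolute $c$, the bound on $T$ implies $1+8T/\chi\le\ell_0$. By Lemma 18, the expected gap is at least $2\varepsilon$.

**Bias.** Append a coordinate $t$, and add $\frac\mu2(t-\varsigma\delta/\mu)^2$ to every $f_i$, where $\varsigma$ is an independent uniform sign. Let the oracle report $\mu t$ as the last partial derivative. Its bias is exactly $\delta$.

Both $D$ and the gap are additive over the two groups of variables, so Assumptions 1–5 and (2) hold. The output is independent of $\varsigma$, and

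$$\mathbb E_\varsigma\,\frac\mu2\Big(t-\frac{\varsigma\delta}\mu\Big)^2\ge\frac{\delta^2}{2\mu}$$

regardless of the number of rounds. This proves the last claim of the theorem. Under the bound on $T$, the total expected error is at least $\delta^2/(2\mu)+2\varepsilon$. Some fixed frame and sign attain at least this average. □
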